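\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\F{{\mathcal F}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\ff{\varphi}
\def\al{\alpha}
\def\bt{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\la{\lambda}
\def\bfe{{\mathbf e}}
\def\conv{\operatorname{conv}}
\def\vol{\operatorname{vol}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Optimal dictionaries in approximation and optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse minimization of convex functions on a $d$-dimensional Banach space is considered. A dictionary of $N$ elements is designed for the norm, and each function is then minimized over $m$-term combinations of these elements. For functions with smoothness of power $q\in[1,2]$ we find the order, in all of $d$, $N$, $m$, $q$, of the best error that can be guaranteed for every norm. We do the same for $m$-term approximation in $q$-smooth spaces. This determines how far a dictionary of size $d^a$ can reduce the dimension. If $q=2$, then $O(d/\ln d)$ terms give any fixed accuracy in every norm. If $q<2$, then the dimension can in general be reduced only by a constant factor, which we compute. For approximation in an arbitrary norm this factor is $2a-1$.
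\end{abstract}

\section{Introduction. Known and new results}

{\bf 1.1. Formulation of the problem.}
Temlyakov \cite{T2} studied convex minimization in which the coordinate directions are replaced by the elements of a redundant dictionary. The purpose is to reduce the dimension of the problem. He asked which dictionaries serve this purpose well, and he singled out those of cardinality polynomial in the dimension. We determine what the best dictionary of a given cardinality can achieve.

Let $X$ be $\R^d$ with a norm $\|\cdot\|$ and unit ball $B_X$. The Euclidean norm and ball are $\|\cdot\|_2$ and $B_2$. A dictionary is a finite set $\D\subset B_X$ that spans $X$, and $\Sigma_m(\D)$ consists of the linear combinations of at most $m$ of its elements. Rescaling the elements does not change $\Sigma_m(\D)$, so we do not normalize them in our constructions.

{\bf Optimization.} For $q\in[1,2]$ let $\F_q(X)$ be the class of convex functions $E:X\to\R$ that attain their minimum $E^*$ at a point $x^*\in B_X$ and satisfy
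\be\label{1.1}
E(x+y)+E(x-y)-2E(x)\le 2\|y\|^q,\qquad x,y\in X.
\ee
This is the condition $\rho(E,u)\le u^q$ of \cite{T2}, imposed on the whole space rather than on a level set. For $q=1$ it holds for all $1$-Lipschitz functions. Put
$$
\omega_m(\D,X,q):=\sup_{E\in\F_q(X)}\Big(\inf_{x\in\Sigma_m(\D)}E(x)-E^*\Big)^{1/q},
$$
$$
\Omega(d,N,m,q):=\sup_{\dim X=d}\ \inf_{|\D|\le N}\omega_m(\D,X,q).
$$
Thus the dictionary may be adapted to the norm, but not to the function.

{\bf Approximation.} Let
$$
\rho_X(u):=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1
$$
be the modulus of smoothness of $X$. Put
$$
\sigma_m(\D,X):=\sup_{f\in B_X}\ \inf_{x\in\Sigma_m(\D)}\|f-x\|,
$$
$$
S(d,N,m,q):=\sup_{\dim X=d,\ \rho_X(u)\le u^q}\ \inf_{|\D|\le N}\sigma_m(\D,X).
$$
For $q=1$ the last supremum is over all $d$-dimensional spaces. The second problem is a special case of the first, by the following standard observation.

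\begin{Lemma}\label{L1.1}
If $\rho_X(u)\le\ga u^q$, then $\sigma_m(\D,X)\le(2\ga+4)\,\omega_m(\D,X,q)$.
\end{Lemma}
\begin{proof}
We have $(1+t)^q\le1+qt+t^2$ for $|t|\le1$. Hence, if $\|x\|=1$ and $\|y\|=u\le1$, then
$$
\|x+y\|^q+\|x-y\|^q-2\|x\|^q\le 2q\rho_X(u)+2u^2\le(4\ga+2)\|y\|^q.
$$
If $\|y\|\ge\|x\|$, the left side is at most $8\|y\|^q$. By homogeneity, the function $E(x)=\|x-f\|^q/(2\ga+4)$ belongs to $\F_q(X)$ for every $f\in B_X$.
\end{proof}

{\bf 1.2. Known results.}
The analysis in \cite{T2} rests on the parameter
$$
\bt(\D,X)=\min_{\|F\|_{X^*}=1}\max_{g\in\D}|F(g)|.
$$
For $q>1$ the greedy algorithms WCGA(co) and WGAFR(co) produce points $G_m\in\Sigma_m(\D)$ with
\be\label{1.2}
E(G_m)-E^*\le C\bt(\D,X)^{-q}m^{1-q}
\ee
(see \cite{T2}, Theorem 3.1). In $\ell_2^d$ the best $\bt$ for dictionaries of polynomial size has order $(\ln d/d)^{1/2}$ (see \cite{T2}, Section 2.3). In an arbitrary space Barvinok \cite{Bar} obtained $\bt\ge c(a/d)^{1/2}$ with $d^a$ elements, for large fixed $a$ and large $d$. Eisenbrand, Rothvoss, Russo and Skorupinski (\cite{ERRS}, Remark 5.5) showed that the order $d^{-1/2}$ cannot be improved for any fixed $a$. So for general norms and polynomial dictionaries, (\ref{1.2}) gives no information when $m=o(d)$, even if $q=2$.

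Throughout the paper we write
\be\label{1.3}
\e:=\Big(\frac mN\Big)^{m/(d-m)},\qquad \al:=\frac1q-\frac12 .
\ee
Optimal dictionaries in the Euclidean space were studied by Mulayoff and Michaeli \cite{MM}. Their Theorems 1 and 2 show that $\inf_{|\D|\le N}\sigma_m(\D,\ell_2^d)$ has order $\e$ when $m$ divides $d$ and $m\le d/3$. With John's theorem this gives the upper bound $Cd^{1/2}\e$ in any space.

The usual lower bounds valid for all dictionaries come from volume or entropy, as in the theory of nonlinear Kolmogorov widths \cite{T1}, \cite{PW}. In our problem volume gives $c\e$ (Proposition \ref{P2.1}). Entropy does not distinguish one norm from another, since the entropy numbers of $B_X$ in $X$ have the same order for all $d$-dimensional $X$. For $N=d^a$ these bounds leave open whether the number of terms needed for a fixed accuracy has order $d/\ln d$ or order $d$.

\medskip
{\bf 1.3. New results.}
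Our main result is the following.

\begin{Theorem}\label{T1.1}
Let $\tau\in(0,1/2]$, $q\in[1,2]$, $2\le d\le N\le e^d$ and $1\le m\le(1-\tau)d$. Then
\be\label{1.4}
\Omega(d,N,m,q)\asymp S(d,N,m,q)\asymp
\min\left\{1,\Big(\frac d{\ln N}\Big)^{\frac1q-\frac12}\Big(\frac mN\Big)^{\frac m{d-m}}\right\},
\ee
with constants that depend only on $\tau$.
\end{Theorem}

For $q=1$ it can happen that $m$ terms give no descent at all.

\begin{Theorem}\label{T1.2}
Let $\tau,d,N,m$ be as in Theorem \ref{T1.1}, and assume that $(d/\ln N)^{1/2}\e\ge C(\tau)$ with a sufficiently large $C(\tau)$. Then there is a $d$-dimensional space $X$ such that for every $\D$ with $|\D|\le N$ some $f\in X$ satisfies
$$
\inf_{x\in\Sigma_m(\D)}\|f-x\|=\|f\|=1.
$$
\end{Theorem}

For dictionaries of polynomial size we obtain a sharp threshold.

\begin{Corollary}\label{C1.1}
Fix $a>1$, $q\in[1,2]$ and $0<\eta<\eta_0(a,q)$. Let $m(d)$ be the least $m$ with $\Omega(d,\lfloor d^a\rfloor,m,q)\le\eta$. If $q=2$, then $m(d)\asymp d/\ln d$, with constants depending on $a$ and $\eta$. If $q<2$, then
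\be\label{1.5}
\lim_{d\to\infty}\frac{m(d)}d=\frac{2-q}{2-q+2q(a-1)}.
\ee
The same holds with $S$ in place of $\Omega$.
\end{Corollary}
\begin{proof}
Both $\Omega$ and $S$ are nonincreasing in $m$. Let $q<2$. For $m=\lfloor td\rfloor$, $0<t<1$, we have
$$
(d/\ln N)^\al\e=d^{\,\al-(a-1)t/(1-t)+o(1)}.
$$
The exponent changes sign at $t_0=\al/(\al+a-1)$, which is the right side of (\ref{1.5}). Apply Theorem \ref{T1.1} with $\tau=(1-t_0)/2$. For $q=2$ take $\tau=1/2$ and note that $m=\lfloor Ad/\ln d\rfloor$ gives $\e\to e^{-A(a-1)}$.
\end{proof}

For example, let $N=d^2$ and $m=\lfloor td\rfloor$. If $t>1/3$, then every space has a dictionary whose relative error of $m$-term approximation is at most a negative power of $d$. If $t<1/3$ and $d$ is large, then in some space this error equals $1$ for every dictionary.

The lower bounds apply to every method that adds one dictionary element per iteration, in particular to all the algorithms in \cite{T2}. The upper bounds concern the best $m$-term combination. We do not claim that a greedy algorithm attains them. The dictionary that we build depends on $X$, $q$, $N$ and $m$.

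Section 2 proves Theorem \ref{T1.2} and the lower bound for $S$. Section 3 proves the upper bound for $\Omega$. Since $S\le6\Omega$ by Lemma \ref{L1.1}, Theorem \ref{T1.1} follows.

\medskip
{\bf 1.4. Auxiliary results.}
The letters $C,c$ denote positive absolute constants, and $C(\tau),c(\tau)$ denote constants that depend on $\tau$. They may change from line to line. We use the following known facts.

{\bf A} (Maurey, see \cite{Pi}). If $V\subset rB_2$ and $v\in\conv V$, then for each $k$ there are $v^1,\dots,v^k\in V$ with $\|v-k^{-1}\sum_l v^l\|_2\le rk^{-1/2}$.

{\bf B} (Warren \cite{W}, Pollack and Roy \cite{PR}). Given $p$ real polynomials of degree at most $2$ in $v\le p$ variables, the vector of their signs takes at most $(Cp/v)^v$ values in $\{-1,0,1\}^p$.

{\bf C} (the $\epsilon$-net theorem for half-spaces, \cite{BEHW}). Let $\mu$ be a Borel probability measure on $\R^d$ and let $\kappa\in(0,1/2]$. There is a set of at most $Cd\kappa^{-1}\ln(1/\kappa)$ points in the support of $\mu$ that meets every closed half-space of measure at least $\kappa$.

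{\bf D} (the slicing theorem of Klartag and Lehec \cite{KL}, combined with Ball \cite{Ba}). An even log-concave probability density on $\R^d$ with identity covariance matrix is bounded by $C^d$.

{\bf E} (Rogers and Shephard \cite{RS}). Let $K\subset\R^d$ be a symmetric convex body, $H$ an $m$-dimensional subspace, and $P$ the orthogonal projection onto $H^\perp$. Then $\vol_m(K\cap H)\vol_{d-m}(PK)\le\binom dm\vol_d K$.

We also note that at most $C^d$ of the cubes $z+[0,1]^d$, $z\in\Z^d$, meet the ball $3\sqrt d\,B_2$, because all such cubes lie in $4\sqrt d\,B_2$.

\section{Sparse approximation with respect to an arbitrary dictionary}

In this section and the next, $\tau,q,d,N,m$ are as in Theorem \ref{T1.1}.

\medskip
{\bf 2.1. The volume bound.}
We first record the bound that holds in every space.

\begin{Proposition}\label{P2.1}
For every $X$ and every $\D$ with $|\D|\le N$ we have $\sigma_m(\D,X)\ge(2e)^{-1/\tau}\e$.
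\end{Proposition}
\begin{proof}
Let $\eta:=\sigma_m(\D,X)$. Then $B_X$ is covered by at most $\binom Nm$ sets $H+\eta B_X$, where $H$ is an $m$-dimensional subspace. The set $B_X\cap(H+\eta B_X)$ projects along $H$ into $\eta PB_X$. By Brunn's theorem its sections parallel to $H$ have volume at most $\vol_m(B_X\cap H)$. By {\bf E}, its volume is at most $2^d\eta^{d-m}\vol_dB_X$. Therefore
$$
1\le(eN/m)^m2^d\eta^{d-m}\le(2e)^d(\eta/\e)^{d-m},
$$
and it remains to use $d-m\ge\tau d$.
\end{proof}

The space $\ell_2^d$ satisfies $\rho_X(u)\le u^q$ for all $q\in[1,2]$. So Proposition \ref{P2.1} gives the lower bound for $S$ if $q=2$, and also if $d<4/\tau$. In the rest of this section we assume $d\ge4/\tau$ and set
$$
k:=\lceil d/\ln N\rceil .
$$

{\bf 2.2. An incoherent system that no dictionary approximates.}
Our spaces are built from random unit vectors, an idea that goes back to Gluskin \cite{G}. We take many more vectors than a dictionary has real parameters, and treat all dictionaries at once by counting sign vectors. This counting method is due to Warren \cite{W}; see \cite{Ma} for related lower bounds on widths. The difficulty here is that the norm in which the error is measured depends on the vectors being approximated. Part (b) of the next lemma is stated so as to allow for this.

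\begin{Lemma}\label{L2.1}
There are $c_1=c_1(\tau)\in(0,1/2]$ and Euclidean unit vectors $x^1,\dots,x^M\in\R^d$ with the following properties, where $\de:=c_1\e$.

{\rm(a)} $|\<x^i,x^j\>|\le6k^{-1/2}$ for $i\ne j$.

{\rm(b)} For every $\D$ with $|\D|\le N$ there is an index $i$ such that $x^i$ has no representation
\be\label{2.1}
x^i=s+\sum_{j\ne i}a_jx^j+w,\quad s\in\Sigma_m(\D),\quad
\sum_{j\ne i}|a_j|+\sqrt k\,\|w\|_2\le\de\sqrt k .
\ee
\end{Lemma}
\begin{proof}
Put $n:=dN$ and $M:=(2k+1)n$. Since $N\ge d\ge8$ and $\ln N\le d$, we have
\be\label{2.2}
k\le d,\qquad 2M+1\le N^4,\qquad k\ln N\le2d.
\ee
Choose $x^1,\dots,x^M$ independently and uniformly on the unit sphere. All events below are semialgebraic, hence measurable. The standard bound $\Pr(|\<x^i,x^j\>|>u)\le2e^{-du^2/2}$ shows that (a) fails with probability at most $M^2e^{-18d/k}\le N^{8}N^{-9}\le1/8$. We show in three steps that (b) fails with probability at most $1/2$.

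{\it Step 1. Reduction to finitely many patterns.}
Suppose that (b) fails for $\D=\{g^1,\dots,g^N\}$, where repetitions are allowed. Then every $x^i$ has a representation (\ref{2.1}). Apply {\bf A} to the vector $(\de\sqrt k)^{-1}\sum_{j\ne i}a_jx^j$ and the set $V_i:=\{0\}\cup\{\pm x^j:j\ne i\}$. We obtain
\be\label{2.3}
\|x^i-s^i-u^i\|_2\le2\de,\qquad u^i=\frac\de{\sqrt k}\sum_{l=1}^kv^{i,l},
\ee
with $s^i\in\Sigma_m(\D)$ and $v^{i,l}\in V_i$.

Join $i$ and $j$ by an edge if $\pm x^j$ occurs in $u^i$ or $\pm x^i$ occurs in $u^j$. This graph has $M$ vertices and at most $kM$ edges. By Tur\'an's theorem it has an independent set $I$ of size $M/(2k+1)=n$. The vectors $u^i$, $i\in I$, involve only $x^j$ with $j\notin I$.

A {\it pattern} consists of such a set $I$ and, for each $i\in I$, two further pieces of data. The first is the list of signed indices that defines $u^i$. The second is an $m$-element set $\Lambda_i\subset\{1,\dots,N\}$ such that $s^i$ is spanned by the $g^l$, $l\in\Lambda_i$. By (\ref{2.2}), the number of patterns is at most
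\be\label{2.4}
\left(M(2M+1)^k\binom Nm\right)^n\le\big(C^d(N/m)^m\big)^n .
\ee

{\it Step 2. A covering that serves all dictionaries.}
Fix a pattern and condition on the $x^j$ with $j\notin I$. The vectors $u^i$, $i\in I$, are now fixed, while the $x^i$, $i\in I$, remain independent and uniform. Consider the map
$$
Q\big((g^l),(c_{il})\big):=\Big(u^i+\sum_{l\in\Lambda_i}c_{il}g^l\Big)_{i\in I}\in\R^{dn}.
$$
Its coordinates are polynomials of degree at most $2$ in
$$
v:=dN+mn=(m+1)n\le dn
$$
variables. Since $2\de\le1$, the point $(s^i+u^i)_{i\in I}$ from (\ref{2.3}) belongs to the fixed set $Y:=Q(\R^v)\cap(2B_2)^n$.

Cover $(2B_2)^n$ by $C^{dn}$ cubes of side $d^{-1/2}$. Subdivide each of them by cutting every side into $b:=\lceil1/\de\rceil$ equal parts. For one large cube, consider the $dn(b+1)$ polynomials obtained by subtracting a division point, endpoints included, from the corresponding coordinate of $Q$. Their signs determine whether the value of $Q$ lies in the large cube. If it does, they specify a closed small cube that contains it. By {\bf B} and the inequality $(dn/v)^v\le e^{dn}$, the set $Y$ is covered by at most
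\be\label{2.5}
C^{dn}\Big(\frac{Cdn}{\de v}\Big)^v\le\big(C^d\de^{-m-1}\big)^n
\ee
small cubes.

{\it Step 3. The probability.}
If $(s^i+u^i)_{i\in I}$ lies in the small cube with center $(z^i)_{i\in I}$, then $\|x^i-z^i\|_2\le3\de$ for all $i\in I$. A Euclidean ball of radius $r$ cuts from the unit sphere a set of normalized measure at most $r^{d-1}$, by the monotonicity of surface area for convex bodies. So one small cube contributes probability at most $(3\de)^{(d-1)n}$. By (\ref{2.4}), (\ref{2.5}) and the identity $(N/m)^m\e^{d-m}=1$, property (b) fails with probability at most
$$
\big(C^d(N/m)^m\de^{d-m-2}\big)^n=\big(C^dc_1^{\,d-m-2}\e^{-2}\big)^n .
$$
Here $d-m-2\ge\tau d/2$ and $\e^{-2}\le N^{2/\tau}\le e^{2d/\tau}$. Hence this probability is at most $1/2$ if $c_1(\tau)$ is small enough.
\end{proof}

{\bf 2.3. A space in which there is no descent.}
With the vectors of Lemma \ref{L2.1} define
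\be\label{2.6}
\|z\|_{(0)}:=\min\Big\{\sum_j|a_j|+\sqrt k\,\|w\|_2:\ z=\sum_ja_jx^j+w\Big\}.
\ee
This norm satisfies $\|z\|_2\le\|z\|_{(0)}\le\sqrt k\,\|z\|_2$ and $\|x^i\|_{(0)}=1$.

\begin{proof}[Proof of Theorem \ref{T1.2}]
If $C(\tau)$ is large enough, the hypothesis implies $d\ge4/\tau$ and $\de\sqrt k\ge1$. Let $X$ have the norm (\ref{2.6}). Given $\D$, take $f:=x^i$ with $i$ from Lemma \ref{L2.1}(b). Suppose that $\|x^i-s\|_{(0)}<1$ for some $s\in\Sigma_m(\D)$. Then
$$
(1-a_i)x^i=s+\sum_{j\ne i}a_jx^j+w,\qquad
\sum_{j\ne i}|a_j|+\sqrt k\,\|w\|_2<1-|a_i|\le1-a_i .
$$
Division by $1-a_i$ gives a representation (\ref{2.1}), a contradiction.
\end{proof}

{\bf 2.4. Smooth spaces.}
We now prove the lower bound for $S$ when $1\le q<2$. Put $\theta:=2-2/q$, so that
$$
\frac1q=(1-\theta)+\frac\theta2,\qquad \al=\frac{1-\theta}2 .
$$
Extend (\ref{2.6}) to ${\mathbb C}^d$ by allowing complex $a_j$ and $w$. Taking real parts shows that the norms of real vectors do not change. Let $\|z\|_{(1)}:=\sqrt k\,\|z\|_2$. For $\theta>0$ let $\|\cdot\|_{(\theta)}$ be the complex interpolation norm between $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$. Let $X$ be $\R^d$ with the norm $\|\cdot\|:=\|\cdot\|_{(\theta)}$.

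We use two properties of the complex method (\cite{BL}, Theorems 4.1.2 and 5.1.2). An operator with norms $A_0,A_1$ at the endpoints has norm at most $A_0^{1-\theta}A_1^\theta$ between the interpolated spaces. Interpolation of an $\ell_1$-sum and an $\ell_2$-sum gives, isometrically, the $\ell_q$-sum of the interpolated spaces.

The operator $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on the $\ell_1$-sum of two copies of $\|\cdot\|_{(0)}$. It has norm $\sqrt2$ on the $\ell_2$-sum of two copies of $\|\cdot\|_{(1)}$. Consequently
$$
\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2\|y\|^q ,
$$
and so $\rho_X(u)\le(1+u^q)^{1/q}-1\le u^q$. Interpolating the identity operator, and also the operator $t\mapsto tx^i$, we get
\be\label{2.7}
\|z\|_{(0)}\le\|z\|,\qquad \|z\|_2\le k^{-\theta/2}\|z\|,\qquad \|x^i\|\le k^{\theta/2}.
\ee
For $\theta=0$ all these inequalities are immediate.

Given $\D$, take $i$ from Lemma \ref{L2.1}(b) and put $f:=k^{-\theta/2}x^i\in B_X$. Suppose that $f$ is within distance $\eta\le1/14$ of $\Sigma_m(\D)$. By (\ref{2.7}), for some $s\in\Sigma_m(\D)$ the vector $z:=x^i-s$ satisfies $\|z\|_2\le\eta$ and
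$$
z=\sum_ja_jx^j+w,\qquad\sum_j|a_j|+\sqrt k\,\|w\|_2\le\eta k^{\theta/2}.
$$
The right side of the last inequality may exceed $1$, but incoherence keeps the coefficient $a_i$ small. Indeed, taking the inner product with $x^i$ and using Lemma \ref{L2.1}(a), we find
$$
|a_i|\le\|z\|_2+6k^{-1/2}\sum_{j\ne i}|a_j|+\|w\|_2\le\eta+6\eta k^{(\theta-1)/2}\le\tfrac12 .
$$
Move $a_ix^i$ to the left side and divide by $1-a_i\ge1/2$. This gives a representation of the form (\ref{2.1}) with $2\eta k^{\theta/2}$ in place of $\de\sqrt k$. By the choice of $i$ we must have $2\eta k^{\theta/2}>\de\sqrt k$. Thus, for every $\D$ with $|\D|\le N$,
$$
\sigma_m(\D,X)\ge\min\Big\{\frac1{14},\ \frac{c_1}2\,k^\al\e\Big\}.
$$
This is the lower bound in Theorem \ref{T1.1}.

\section{Sparse optimization with respect to an optimal dictionary}

Fix an arbitrary $d$-dimensional space $X$. We attach to $X$ and $q$ a log-concave measure, and work in the coordinates given by its covariance. The dictionary has three parts. The first brings a minimizer into a Euclidean ball, and it accounts for the factor $(d/\ln N)^\al$. The second approximates points of a cube, and it accounts for the factor $\e$. The third moves the resulting point into a sublevel set of $E$, about which we know only its volume.

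\medskip
{\bf 3.1. An extremal energy function.}
Let $\Phi$ be the set of even convex functions $\ff$ on $X$ that satisfy (\ref{1.1}) and $\ff(0)=0$. The set $\Phi$ is convex, and $0\le\ff(z)\le\|z\|^q$ for $\ff\in\Phi$. We select one function in $\Phi$ by an extremal problem, in analogy with the choice of John's ellipsoid.

\begin{Lemma}\label{L3.1}
There is a probability measure $\nu$ on $X$ with an even log-concave density such that
\be\label{3.1}
\int\ff\,d\nu\le1\qquad\text{for all }\ff\in\Phi,
\ee
and, for every Borel set $H=-H$ and every $y\in X$,
\be\label{3.2}
\nu(H+y)\ge e^{-d\|y\|^q}\nu(H).
\ee
\end{Lemma}
\begin{proof}
Put $Z(\ff):=\int_{\R^d}e^{-d\ff(z)}\,dz$. If $F_1,\dots,F_d$ is a basis of $X^*$ consisting of norm one functionals, then $d^{-1}\sum_j|F_j|^q$ belongs to $\Phi$ and has finite $Z$. The functions in $\Phi$ are convex and locally uniformly bounded, so $\Phi$ is compact under locally uniform convergence. By Fatou's lemma, $Z$ attains its minimum over $\Phi$ at some $\psi$. Let $\nu$ have the density $e^{-d\psi}/Z(\psi)$.

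The convex set $\{\psi\le1\}$ contains $B_X$ and has finite volume, so it is bounded. Hence $\psi$ grows at least linearly at infinity, which justifies the two differentiations under the integral sign below.

For $\ff\in\Phi$ and $t\in[0,1]$ we have $Z((1-t)\psi+t\ff)\ge Z(\psi)$. Differentiation at $t=0$ gives $\int\ff\,d\nu\le\int\psi\,d\nu$. For $t\ge1$ convexity gives $\psi(tz)\ge t\psi(z)$, and hence $Z(t\psi)\ge t^{-d}Z(\psi)$. Differentiation at $t=1$ gives $\int\psi\,d\nu\le1$. This proves (\ref{3.1}).

By symmetry $\nu(H+y)=\nu(H-y)$. The arithmetic-geometric mean inequality and (\ref{1.1}) yield
$$
\nu(H+y)=\int_H\frac{e^{-d\psi(z+y)}+e^{-d\psi(z-y)}}{2Z(\psi)}\,dz
\ge\int_H\frac{e^{-d\psi(z)-d\|y\|^q}}{Z(\psi)}\,dz ,
$$
which is (\ref{3.2}).
\end{proof}

From now on we use linear coordinates in which $\nu$ has identity covariance. The coordinate vectors are $\bfe_1,\dots,\bfe_d$, and $B:=\sqrt d\,B_2$. By Markov's inequality $\nu(2B)\ge3/4$. For $\ff\in\Phi$ consider the compact convex set
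$$
W_\ff:=\{z\in2B:\ \ff(z)\le2\}.
$$
By (\ref{3.1}) we have $\nu(W_\ff)\ge1/4$. Therefore {\bf D} gives an absolute constant $C_1$ such that
\be\label{3.3}
\vol_dW_\ff\ge C_1^{-d}\qquad\text{for all }\ff\in\Phi .
\ee

{\bf 3.2. Reduction to a Euclidean ball.}
Let $\ell$ be an integer with $1\le\ell\le d$, to be chosen later. In this section we put
$$
k:=\lceil d/\ell\rceil .
$$
The proof of the next lemma combines the shift argument used for the dual Sudakov inequality (see \cite{LT}, Chapter 3) with Nasz\'odi's use of $\epsilon$-nets in approximation by polytopes \cite{Na}.

\begin{Lemma}\label{L3.2}
There is a set $\D_1$ with $|\D_1|\le Cd\,8^\ell$ such that
$$
B_X\subset\Sigma_{k+1}(\D_1)+16k^\al B .
$$
\end{Lemma}
\begin{proof}
Let $t:=k^{-1/q}$. By (\ref{3.2}), a shift by a vector of $tB_X$ decreases the measure of a symmetric set by a factor of at most $e^\ell$.

Let $A\subset tB_X$ have pairwise Euclidean distances greater than $4\sqrt d$. The sets $y+2B$, $y\in A$, are disjoint and have measure at least $\frac34e^{-\ell}$ each. Hence $|A|\le2e^\ell$. For a maximal such $A$ we have
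\be\label{3.4}
tB_X\subset A+2K,\qquad K:=tB_X\cap2B .
\ee

Let $F$ be a nonzero linear functional, and let $h:=\max_KF=F(y)$ with $y\in K$. We claim that
\be\label{3.5}
\nu\{z\in4B:\ F(z)\ge h/2\}\ge e^{-\ell}/8 .
\ee
Put $H:=\{z\in2B:|F(z)|<h/2\}$. If $\nu(H)\le1/2$, then $\nu(2B\setminus H)\ge1/4$, and (\ref{3.5}) follows by symmetry. If $\nu(H)>1/2$, then $\nu(H+y)\ge e^{-\ell}/2$, and $H+y$ is contained in the set in (\ref{3.5}). The claim is proved.

Apply {\bf C}, with $\kappa=e^{-\ell}/8$, to the normalized restriction of $\nu$ to $4B$. We get a set $V\subset4B$ with $|V|\le Cd\,8^\ell$ such that $\max_VF\ge\frac12\max_KF$ for all $F$. This means that $K\subset2\conv V$. By (\ref{3.4}) and {\bf A},
$$
tB_X\subset A+4\conv V\subset A+\Sigma_k(V)+16k^{-1/2}B .
$$
Divide by $t$ and take $\D_1:=A\cup V$.
\end{proof}

{\bf 3.3. A dictionary for the cube.}
The dictionaries in \cite{MM} are block diagonal, which gives the right exponent when the number of terms divides $d$. To treat all ratios, we let several elements share the binary digits of one coordinate.

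\begin{Lemma}\label{L3.3}
Let $1\le n<d$ and $p\ge1$ be integers. There is a set $\D_2$ with $|\D_2|\le n2^p+1$ such that
$$
[-1,1]^d\subset\Sigma_{n+1}(\D_2)+\e_1[-1,1]^d,\qquad
\e_1:=18\,\big(3\cdot2^{-p}\big)^{n/(d-n)} .
$$
\end{Lemma}
\begin{proof}
Put $b:=\lfloor np/(d-n)\rfloor$. Split $\{1,\dots,np\}$ into intervals $I_1,\dots,I_n$ of $p$ integers each. In the same set choose disjoint intervals $J_{n+1},\dots,J_d$ of $b$ integers each. Let $b_{ij}:=|I_i\cap J_j|$. Then $\sum_jb_{ij}\le p$ and $\sum_ib_{ij}=b$. For each $j$, at most $b/p+2\le n/(d-n)+2$ of the numbers $b_{ij}$ are nonzero.

Define $h_{0j}:=1$. Put $h_{ij}:=h_{i-1,j}$ if $b_{ij}=0$, and $h_{ij}:=3\cdot2^{-b_{ij}}h_{i-1,j}$ otherwise. Then
$$
h_{nj}\le3^{n/(d-n)+2}\,2^{-b}\le\e_1 .
$$
Let $V_i$ consist of the vectors $\bfe_i+\sum_{j>n}v_j\bfe_j$ of the following form. If $b_{ij}=0$, then $v_j=0$. Otherwise $v_j$ is the midpoint of one of the $2^{b_{ij}}$ equal subintervals of $[-h_{i-1,j},h_{i-1,j}]$. Thus $|V_i|\le2^p$. Let $\D_2$ consist of $V_1,\dots,V_n$ and the vector $u:=\bfe_1+\dots+\bfe_n$.

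Given $x\in[-1,1]^d$, start with the residual $r:=x+2u$ and perform $n$ steps. Before step $i$ the coordinates $r_1,\dots,r_{i-1}$ vanish, the coordinates $r_i,\dots,r_n$ lie in $[1,3]$, and $|r_j|\le h_{i-1,j}$ for $j>n$. Since $r_i\ge1$, there is $v\in V_i$ with
$$
|r_j/r_i-v_j|\le2^{-b_{ij}}h_{i-1,j}\qquad\text{whenever }b_{ij}>0 .
$$
Replace $r$ by $r-r_iv$. Since $r_i\le3$, the same conditions now hold with $i+1$ in place of $i$. After step $n$ all coordinates are at most $\e_1$ in absolute value.
\end{proof}

{\bf 3.4. Sparse points in convex sets of large volume.}
For a dyadic rational number $t$ let $\la(t)$ be the least integer $b\ge1$ such that $2^{b-1}t\in\Z$ and $|t|\le b$. For a vector $z$ with dyadic rational coordinates put $\la(z):=\sum_j\la(z_j)$. We call $\la$ the {\it length}.

\begin{Lemma}\label{L3.4}
There is a set $\D_3\supset\{\bfe_1,\dots,\bfe_d\}$ with $|\D_3|\le d(8^\ell+1)$ such that every dyadic vector $z$ is a combination of at most $2\la(z)/\ell+2$ elements of $\D_3$.
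\end{Lemma}
\begin{proof}
At most $b2^b+1\le4^b$ numbers have length $b$. So at most $2^{u-1}4^u$ finite sequences have total length $u$, and at most $8^\ell$ nonempty sequences have total length at most $\ell$. Let $\D_3$ consist of the $\bfe_j$ and of all vectors obtained by writing such a sequence in consecutive coordinates, with zeros elsewhere.

Read $z$ from left to right. Take the longest block of unread coordinates, possibly empty, of total length at most $\ell$. It is represented by one element of $\D_3$. Represent the next coordinate by a multiple of the corresponding $\bfe_j$, and repeat. Each round uses at most two elements, and each round except the last reads total length greater than $\ell$.
\end{proof}

It is known that dyadic sparse grids meet all axis-parallel boxes of large volume (see \cite{Kr}). We need a statement of this kind for convex sets.

\begin{Lemma}\label{L3.5}
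Every compact convex set $U\subset3B$ with $\vol_dU\ge C_1^{-d}$ contains a dyadic vector $z$ with $\la(z)\le Cd$.
\end{Lemma}
\begin{proof}
At most $C^d$ cubes of the integer grid meet $3B$. So the intersection $U_0$ of $U$ with one of them has volume at least $C^{-d}$.

Let $v(t)$ be the $(d-1)$-dimensional volume of the section $U_0\cap\{x:x_1=t\}$. The function $v$ is upper semicontinuous, and it is log-concave by Brunn's theorem. Let $v_0=v(t_0)$ be its maximum. The set $J:=\{v\ge v_0/2\}$ is a closed interval of some length $\Delta\le1$. By log-concavity, $\{v\ge2^{-j}v_0\}\subset t_0+j(J-t_0)$ for $j\ge1$. Hence
$$
\vol_dU_0\le\sum_{j\ge1}2^{-j}v_0\,j\Delta=2v_0\Delta .
$$
Choose an integer $b_1\ge0$ with $2^{-b_1}\le\Delta<2^{1-b_1}$, and a point $z_1\in J\cap2^{-b_1}\Z$. The section $U_1$ of $U_0$ at $z_1$ satisfies
$$
\vol_{d-1}U_1\ge v_0/2\ge2^{b_1-3}\vol_dU_0 .
$$
Repeat this with $U_1$ and the second coordinate, and so on. A point is assigned $0$-dimensional volume $1$. We arrive at $z\in U_0$ with $z_j\in2^{-b_j}\Z$ and
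$$
1\ge2^{\,b_1+\dots+b_d-3d}\vol_dU_0 .
$$
Thus $\sum_jb_j\le Cd$. Finally, $\la(z_j)\le b_j+1+|z_j|$, and $\sum_j|z_j|\le3d$ because $z\in3B$.
\end{proof}

{\bf 3.5. The upper bound.}
We first combine the three parts of the dictionary.

\begin{Proposition}\label{P3.1}
There is an absolute positive integer $C_2$ such that the dictionary $\D:=\D_1\cup\D_2\cup\D_3$ satisfies
$$
\omega_{n+C_2k}(\D,X,q)\le64\,k^\al\e_1 .
$$
\end{Proposition}
\begin{proof}
Let $E\in\F_q(X)$, with a minimizer $x^*\in B_X$. By Lemma \ref{L3.2},
$$
x^*=s^1+16k^\al r,\qquad s^1\in\Sigma_{k+1}(\D_1),\quad r\in B .
$$
Round the coordinates of $r$ towards zero. The resulting integer vector $z^0$ has $\la(z^0)\le d+\sum_j|r_j|\le2d$. So $z^0\in\Sigma_{4k+2}(\D_3)$ by Lemma \ref{L3.4}. Applying Lemma \ref{L3.3} to $r-z^0\in[-1,1]^d$, we obtain
$$
x^*=s+hw,\qquad s\in\Sigma_{n+5k+4}(\D),\quad w\in[-1,1]^d,\quad h:=16k^\al\e_1 .
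$$

By (\ref{1.1}), the function
$$
\ff(y):=h^{-q}\left(\frac{E(x^*+hy)+E(x^*-hy)}2-E^*\right)
$$
belongs to $\Phi$. By (\ref{3.3}), Lemma \ref{L3.5} applies to the set $U:=w+W_\ff\subset3B$. With Lemma \ref{L3.4} it gives a point $z\in U$ that is a combination of at most $Ck$ elements of $\D_3$. Put
$$
G:=s+hz=x^*+h(z-w).
$$
Then $G\in\Sigma_{n+C_2k}(\D)$ for a suitable absolute $C_2$. Since $z-w\in W_\ff$ and $E(x^*-h(z-w))\ge E^*$, we conclude that
$$
E(G)-E^*\le2h^q\ff(z-w)\le4h^q\le(4h)^q . \qedhere
$$
\end{proof}

It remains to choose the parameters. Let $R$ be the right side of (\ref{1.4}), and note that $R\ge\e$. We have to find $\D$ with $|\D|\le N$ and $\omega_m(\D,X,q)\le C(\tau)R$.

{\it Trivial cases.} Taking $x=y=x^*$ in (\ref{1.1}) gives $E(0)-E^*\le2$. So every dictionary has $\omega_m\le2$, and there is nothing to prove when $R\ge c(\tau)$. Put $L:=\ln(N/d)$. Since $m\ln(d/m)\le d$, we have
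\be\label{3.6}
\ln\frac1\e\le\frac{mL+d}{\tau d}\le\frac{L+1}\tau .
\ee
We may therefore assume that $R<1$ and that $L\ge L_0$, where $L_0\ge12$ is a large absolute constant. Set $\ell:=\lfloor L/6\rfloor$. Then $L/12\le\ell\le d$ and
\be\label{3.7}
k\le24d/L .
\ee
If $m\le C_2k$, then (\ref{3.6}) and (\ref{3.7}) give $\e\ge c(\tau)$. So we may also assume that $n:=m-C_2k\ge1$.

{\it Cardinality.} Set $p:=\lfloor\log_2(N/(4m))\rfloor\ge1$. Then $|\D_2|\le N/4+1\le N/2$. If $L_0$ is large enough, then also
$$
|\D_1|+|\D_3|\le Cd\,8^\ell\le Cde^{L/2}\le N/2 .
$$
Thus $|\D|\le N$.

{\it Error.} Since $2^{-p}\le8m/N$ and $n/(d-n)\le1/\tau$, we have
$$
\e_1\le C(\tau)(m/N)^{n/(d-n)} .
$$
Next, using $k\le m$ and (\ref{3.7}),
$$
\frac m{d-m}-\frac n{d-n}\le\frac{C_2k}{\tau^2d},\qquad
k\ln\frac Nm\le kL+k\ln\frac dk\le25d .
$$
Hence $\e_1\le C(\tau)\e$. Proposition \ref{P3.1} and (\ref{3.7}) now give
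\be\label{3.8}
\omega_m(\D,X,q)\le C(\tau)\Big(\frac dL\Big)^\al\e=C(\tau)\Big(\frac{\ln N}L\Big)^\al R .
\ee

We check that $(\ln N/L)^\al\le C(\tau)$. If $N\ge d^2$, then $\ln N\le2L$. If $N<d^2$, then $d>e^{L_0}$, and so $d/\ln N\ge d^{1/2}\ge N^{1/4}$. The assumption $R<1$ and (\ref{3.6}) then imply
$$
\frac\al4\ln N\le\al\ln\frac d{\ln N}\le\ln\frac1\e\le\frac{2L}\tau .
$$
Therefore $\al\ln(\ln N/L)\le\al\ln N/L\le8/\tau$. In both cases (\ref{3.8}) gives $\omega_m(\D,X,q)\le C(\tau)R$. Since $X$ was arbitrary, Theorem \ref{T1.1} is proved.

\end{document}
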